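# A Size-Independent Hölder Bound on the Spectral Distance to Singularity of Complex Matrix Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Möbius-based methods for descriptor systems need a centring point at which the pole pencil is well-conditioned. We show that only a nearby singular pencil can prevent the existence of such a point in the complex plane, with bounds that do not depend on the order of the system. Let a square pencil have unit spectral norm, and let $\sigma$ be the root mean square of its normalised smallest singular value over the Riemann sphere. Then a complex perturbation of spectral norm at most $C\sigma^{1/18}$ makes it singular, where $C$ is an absolute constant. Hence a pencil at relative distance $1/\kappa$ from the complex singular pencils has a complex centre with condition number at most $C\kappa^{18}$. With the supremum in place of $\sigma$ and the exponent $1/72$, the bound extends to right singularity of rectangular pencils and of bounded operator pencils. We do not claim that these exponents are optimal, but no exponent above $1/2$ is possible. The statements fail for the Frobenius norm and for real centres.

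## I. Introduction

### A. Context

A descriptor system with pole pencil $A-\lambda E$ becomes a standard state-space system under the mapping $\lambda\mapsto1/(\lambda-\lambda_0)$, provided that $A-\lambda_0E$ is invertible. Militaru, Jungheatu, Sperilă and Ionescu [1] use this device for moment matching with pole and zero constraints, following its use in optimal control [2]. Their Remark II.2 asserts that a real $\lambda_0$ can always be chosen so that $A-\lambda_0E$ is well-conditioned.

There is one evident obstruction. If $A-\lambda E$ is close to a singular pencil, then every $\lambda_0$ is bad. Equivalently, the smallest singular value at any point bounds the distance to singularity from below. This is a basic estimate in the work of Byers, He and Mehrmann [3]; see also [4, Section 9.1]. The distance itself is a long-standing problem of matrix analysis. It has been approached through low-rank perturbations [5], the gap metric [6], and numerical optimisation [7]–[9].

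### B. Motivation

We ask whether this obstruction is the only one. Suppose that for each $\lambda$ some small perturbation makes $A-\lambda E$ non-invertible. Must one small perturbation work for all $\lambda$ at once?

At a fixed order, compactness gives a qualitative answer, and Łojasiewicz's inequality gives a Hölder bound with order-dependent parameters. Model reduction, however, concerns systems of very large order. There even a polynomial dependence on the order can make a bound vacuous, and one needs an estimate that is uniform in the order.

The situation resembles that of almost commuting Hermitian matrices. The fixed-size statement is elementary, while the uniform one is Lin's theorem [10], made quantitative in [11]. We know of no earlier size-independent converse to the estimate of [3].

### C. Contribution

We prove such a converse in the spectral norm, for complex perturbations and with a Hölder modulus (Theorem III.1). No assumption is made on the eigenvalues, the eigenvectors or the index. We deduce a version for rectangular and operator pencils (Theorem III.2); notions of singularity for the latter are discussed in [12]. We also obtain a valid form of the assertion in [1], with complex centres (Corollary III.1).

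The main step reduces a pencil of arbitrary order to one whose order is bounded in terms of its smallest singular values alone. It rests on a property familiar from moment matching [13]: a rational Krylov space fails to be deflating by at most one dimension, however many interpolation points it has.

Several ingredients are borrowed:

- maximum-volume selection [14];
- random compression of singular pencils [15];
- the estimation of residues by areas of level sets [16];
- the creation of nilpotent chains by small perturbations, in the spirit of [17].

Everything needed from these sources is proved below.

### D. Paper Structure

Section II fixes the notation and gives two lemmas. Section III states the results, and Section IV gives examples that delimit them. Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

All spaces are complex Hilbert spaces, finite-dimensional unless stated otherwise. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_V$ is the orthogonal projection onto $V$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

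A point of the Riemann sphere is a vector $z=(z_0,z_1)\ne0$ up to scaling, with $\lambda=z_1/z_0$. For a unit vector $z$, we write $z^\perp$ for a unit vector orthogonal to it. The chordal distance between unit vectors is $\chi(z,w)=|z_0w_1-z_1w_0|$. The uniform probability measure on the sphere is $\omega$, so a chordal disc of radius $t\le1$ has measure $t^2$. In particular, the sphere is covered by $C/t^2$ such discs.

Set $\varphi(0)=0$, $\varphi(t)=t(1+\log(1/t))$ for $0<t\le1$, and $\varphi(t)=1$ for $t\ge1$. This function is non-decreasing and concave. If a random variable $\xi\ge0$ satisfies $\Pr(\xi\le u)\le Ku$ for all $u>0$, then

$$
\mathbb E\min(1,t/\xi)\le\int_0^1\min(1,Kt/u)\,du=\varphi(Kt).\tag{1}
$$

A standard complex Gaussian $\gamma$ satisfies $\Pr(|\gamma|^2\le u)\le u$.

### B. Pencils and the Distance to Singularity

For $A,E:\mathcal X\to\mathcal Y$ with $\mathcal X\neq\{0\}$, write

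$$
P(z)=z_0A-z_1E,\qquad \|P\|=\big\|[\,A\ \ E\,]\big\|.
$$

Thus $\|P\|$ is the norm of the operator $v\otimes z\mapsto P(z)v$. It is unchanged by a unitary change of the coordinates $z$.

**Definition II.1.** The pencil $P$ is *singular* if there are finite-dimensional subspaces $V\subset\mathcal X$ and $W\subset\mathcal Y$ with $\dim W<\dim V$ and $P(z)V\subset W$ for all $z$. Its *distance to singularity* $\delta(P)$ is the infimum of $\|\Delta\|$ over the complex pencils $\Delta$ for which $P+\Delta$ is singular.

For square matrices, Kronecker's canonical form [18] shows that singularity is the usual condition $\det(A-\lambda E)\equiv0$. In general it is right singularity, that is, the existence of a non-zero polynomial null vector.

The definition gives $\delta(P)\le\|P\|$, and $\delta(P)\le\delta(P|_V)$ for $V\ne\{0\}$. It also gives

$$
\delta(P)\le\|\Pi_{W^\perp}P|_V\|\quad\text{whenever }\dim W<\dim V.\tag{2}
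$$

**Definition II.2.** Put

$$
s_P(z)=\inf_{\|x\|=1}\frac{\|P(z)x\|}{\|z\|},\qquad
\beta(P)=\sup_z s_P(z),\qquad
\beta_2(P)=\Big(\int s_P^2\,d\omega\Big)^{1/2}.
$$

For square matrices, $s_P=\sigma_{\min}(A-\lambda E)/\sqrt{1+|\lambda|^2}$. A singular pencil has $s_P\equiv0$. Moreover, the phases of unit vectors $z,w$ can be chosen so that $\|z-w\|\le\sqrt2\,\chi(z,w)$. Hence

$$
\beta_2(P)\le\beta(P)\le\delta(P),\qquad |s_P(z)-s_P(w)|\le\sqrt2\,\|P\|\,\chi(z,w).\tag{3}
$$

### C. Two Auxiliary Results

**Lemma II.1.** *Given vectors $v_1,\dots,v_d$ and numbers $t_1,\dots,t_d>0$, there is an index set $I$ such that the $v_j$, $j\in I$, are independent and their span $V_I$ has the following properties:*

*a) if $u=\sum_{j\in I}\alpha_jv_j$, then $|\alpha_j|\le\|u\|/t_j$;*

*b) $\operatorname{dist}(v_j,V_I)\le t_j$ for every $j$.*

*Proof.* Choose $I$ to maximise the volume spanned by the vectors $v_j/t_j$, $j\in I$, the empty set having volume one. Adding an index cannot increase the volume, which gives b). Removing $j\in I$ cannot increase it either. So $\operatorname{dist}(v_j,V_{I\setminus\{j\}})\ge t_j$, which gives a). ∎

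For $\eta>0$, let $\nu_\eta(R)$ be the number of eigenvalues of $R^*R$ in $[0,4\eta^2]$. By the min-max principle, this is the largest dimension of a subspace on which $\|Rv\|\le2\eta\|v\|$.

**Lemma II.2.** *Let $R_0,R_1:\mathcal X\to\mathcal Y$ with $\|R_1\|\le1$, and let $k\ge1$. There is a subspace $\mathcal K$ of dimension at most $k\,\nu_\eta(R_0)$ such that*

$$
\operatorname{dist}(x,\mathcal K)\le2^{-k}\|x\|+\eta^{-1}\|(R_0+tR_1)x\|
\quad\text{for all }x\in\mathcal X,\ |t|\le\eta.
$$

*Proof.* Let $\mathcal N$ be the spectral subspace of $R_0^*R_0$ for $[0,4\eta^2]$. The singular value decomposition gives $F$ with $FR_0=I-\Pi_{\mathcal N}$ and $\|F\|\le1/(2\eta)$. Put $T=FR_1$ and $e=(R_0+tR_1)x$. Then $\|tT\|\le1/2$ and $x=\Pi_{\mathcal N}x+Fe-tTx$. Iterating,

$$
x=\sum_{i<k}(-tT)^i(\Pi_{\mathcal N}x+Fe)+(-tT)^kx.
$$

Take $\mathcal K=\sum_{i<k}T^i\mathcal N$. ∎

## III. Main Results

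### A. Problem Statement

For a square pencil and $\lambda\in\mathbb C$, define

$$
K(\lambda)=\|P\|\sqrt{1+|\lambda|^2}\;\|(A-\lambda E)^{-1}\|=\|P\|/s_P(1,\lambda).
$$

This number bounds the condition number of $A-\lambda E$. It also bounds the norm of the state matrix $(A-\lambda E)^{-1}E$ used in [1].

By (3), $K(\lambda)\ge\kappa$ for every $\lambda$, where $\kappa:=\|P\|/\delta(P)$. We seek a point at which $K$ is bounded by a function of $\kappa$ alone. This amounts to reversing the inequality $\beta\le\delta$ uniformly in the order.

### B. A Size-Independent Bound

**Theorem III.1.** *There is an absolute constant $C$ such that every square complex pencil, of any order, satisfies*

$$
\beta_2(P)\le\delta(P)\le C\,\|P\|^{17/18}\,\beta_2(P)^{1/18}.
$$

The proof combines two propositions. The first removes the dependence on the order.

**Proposition III.1.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $P$ be square, with $\|P\|\le1$ and $0<\sigma:=\beta_2(P)\le\sigma_0$. Put $k=\lceil3\log_2(1/\sigma)\rceil$, and let $\sigma^{1/2}\le\eta\le1/4$. Then there are a pencil $\Delta$ and subspaces $V\ne\{0\}$ and $W'$ such that:*

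*a) $\|\Delta\|\le4\eta$, and $\Delta$ vanishes on $V^\perp$;*

*b) $(P+\Delta)(z)V\subset W'$ for all $z$, and $\dim W'\le\dim V+1$;*

*c) $\dim V\le Ck^2\eta^{-4}$;*

*d) $\beta_2\big((P+\Delta)|_V\big)\le Ck^2\eta^{-3}\sigma$.*

*Proof.* See the Appendix.

The second proposition treats the reduced pencil. It is an auxiliary estimate, in which any polynomial dependence on the order would be acceptable.

**Proposition III.2.** *Let $P$ map an $N$-dimensional space into a space of dimension at most $N+1$, with $\|P\|\le1$. Then*

$$
\delta(P)\le CN^{5/4}\,\varphi\big(N\beta_2(P)^2\big)^{1/4}.
$$

*Proof.* See the Appendix.

*Proof of Theorem III.1.* Normalise $\|P\|=1$ and put $\sigma=\beta_2(P)$. If $\sigma=0$, then $P$ is singular. If $\sigma$ exceeds a small absolute constant, the claim follows from $\delta\le1$.

Otherwise apply Proposition III.1 with $\eta=k^{1/2}\sigma^{1/17}$. Let $R=\frac12(P+\Delta)|_V$ and $N=\dim V$. Then $\|R\|\le1$ and $N\beta_2(R)^2\le Ck^6\eta^{-10}\sigma^2$, so

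$$
\varphi\big(N\beta_2(R)^2\big)\le Ck^7\eta^{-10}\sigma^2.
$$

Proposition III.2 now gives

$$
\delta(P)\le4\eta+2\delta(R)\le4\eta+Ck^{17/4}\eta^{-15/2}\sigma^{1/2}\le C\eta\le C\sigma^{1/18}.\qquad∎
$$

**Remark III.1.** For $\|P\|=1$ and $\sigma>0$, the whole perturbation can be taken to vanish on the orthogonal complement of a subspace of dimension at most $C\sigma^{-4/17}$. Indeed, this is the bound in c) for our choice of $\eta$. The rank of the perturbation is therefore also bounded independently of the order.

**Theorem III.2.** *Let $A,E$ be bounded operators between complex Hilbert spaces of arbitrary, possibly different or infinite, dimensions. Then*

$$
\beta(P)\le\delta(P)\le C\,\|P\|^{71/72}\,\beta(P)^{1/72}.
$$

*Proof.* See the Appendix.

### C. Centring Points

**Corollary III.1.** *Let $P$ be a square regular pencil, and let $\kappa=\|P\|/\delta(P)$.*

*a) A uniformly random point of the sphere satisfies $K(\lambda)\le C\kappa^{18}$ with probability at least $c\kappa^{-34}$.*

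*b) Some chordal disc of radius $c\kappa^{-18}$ contains no eigenvalue of $P$.*

*c) For each $\kappa_0\ge1$ there is a fixed set of at most $C\kappa_0^{36}$ complex numbers such that every square pencil with $\kappa\le\kappa_0$, of any order, satisfies $K(\lambda)\le C\kappa_0^{18}$ at one of them.*

*Proof.* Take $\|P\|=1$. Theorem III.1 gives $\beta_2\ge c\kappa^{-18}$. Since $s_P\le1/\kappa$, the set $\{s_P\ge\beta_2/2\}$ has measure at least $\frac34\kappa^2\beta_2^2$, which proves a).

By (3), $s_P\ge\beta_2/2$ on the disc of radius $\beta_2/3$ about a maximiser of $s_P$. This proves b). For c), take a net of the sphere of mesh $c\kappa_0^{-18}$ that avoids $\infty$. ∎

In particular, a unit-norm square pencil whose eigenvalues are $\varepsilon$-dense on the sphere lies within $C\varepsilon^{1/18}$ of a singular pencil, however its eigenvectors are conditioned.

### D. Numerical Considerations

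Point c) of Corollary III.1 should be compared with the exact test for regularity, which needs $n+1$ sample points at order $n$. Robust regularity can be detected with a number of points that depends only on the margin.

The constants have not been optimised, and the exponents are too weak to prescribe floating-point tolerances. The perturbations we construct are complex even for real $A,E$. We make no claim about the distance under real perturbations.

## IV. Examples

### A. The Exponent Cannot Exceed 1/2

For $k\ge1$ and $0\le\tau\le1$, let $P_\tau$ be the pencil of order $k+2$ whose rows act on $(x_0,\dots,x_{k+1})$ as

$$
\lambda x_j-x_{j+1}\ \ (0\le j<k),\qquad \lambda x_k-\tau x_{k+1},\qquad \tau x_k.
$$

Its norm lies between $1$ and $2$, and its determinant is $\pm\tau^2\lambda^k$.

For $\tau>0$, the vector $x=(1,\lambda,\dots,\lambda^k,\lambda^{k+1}/\tau)$ has residual of norm $\tau|\lambda|^k$. Also,

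$$
\|x\|\ge\max(1,|\lambda|^{k+1}/\tau)\ge|\lambda|^k\tau^{-k/(k+1)}.
$$

Hence $\beta(P_\tau)\le\tau^{2-1/(k+1)}$.

The adjugate of $P_0$ has the single non-zero entry $\lambda^{k+1}$. So the coefficient of $\lambda^k$ in the determinant, as a function of the pencil, has zero gradient at $P_0$. For $\|\Delta\|\le\tau$, that coefficient equals $\pm\tau^2+O_k(\tau\|\Delta\|)$ at $P_\tau+\Delta$. Therefore $\delta(P_\tau)\ge c_k\tau$ for some $c_k>0$.

Taking $k$ large and then $\tau\to0$ excludes every exponent above $1/2$ in both theorems.

### B. The Frobenius Norm Admits No Such Bound

Let the unit vectors $\mu_j=(\mu_{j0},\mu_{j1})$ be $\varepsilon$-dense on the sphere, and let $P(z)=\operatorname{diag}(z_0\mu_{j1}-z_1\mu_{j0})$. Then $\beta(P)\le\varepsilon$ and $A^*A+E^*E=AA^*+EE^*=I$.

If $P+\Delta$ maps $V$ into $W$ with $\dim W<\dim V$, then

$$
\|\Delta\|_F^2\ge\|\Pi_{W^\perp}P\Pi_V\|_F^2=\dim V-\|\Pi_WP\Pi_V\|_F^2\ge\dim V-\dim W\ge1.
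$$

So the Frobenius distance stays at least one, while $\|P\|=1$ and $\beta(P)\to0$ as $\varepsilon\to0$.

### C. Real Centres Do Not Suffice

Let $S$ be the $k\times k$ upper shift, and put

$$
\ell_\theta=z_0\cos\theta+z_1\sin\theta,\qquad \ell'_\theta=-z_0\sin\theta+z_1\cos\theta.
$$

Let $P$ be the direct sum of the real pencils $\ell_\theta I-\frac12\ell'_\theta S$ for $\theta=0,\frac\pi4,\frac\pi2,\frac{3\pi}4$. Then $\|P\|\le\sqrt5/2$. At $z=(1,\mathrm i)/\sqrt2$ we have $|\ell_\theta|=|\ell'_\theta|=1/\sqrt2$, so $s_P\ge1/(2\sqrt2)$ there. Hence $\kappa\le\sqrt{10}$.

For real $z$, one of the four angles makes $q=2\ell_\theta/\ell'_\theta$ satisfy $|q|\le2\tan(\pi/8)<5/6$. The vector $(1,q,\dots,q^{k-1})$ then shows that $s_P(z)\le(5/6)^k$. Since $\|P(z)\|\ge1/2$ for unit $z$, every real centre has condition number at least $\frac12(6/5)^k$.

Thus the assertion in [1, Remark II.2] fails for real centres, even for real pencils that are far from singular.

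## V. Conclusion

For complex perturbations and in the spectral norm, the distance to singularity of a square pencil and its best normalised smallest singular value determine each other up to fixed powers, uniformly in the order. A descriptor system that is robustly regular in this sense therefore has a complex centre whose conditioning depends only on its margin. The optimal size-independent exponent lies between $1/18$ and $1/2$. Its value, and the analogue for real perturbations, are left open.

## Appendix

### Proof of Proposition III.1

Since $\sigma>0$, the pencil is regular. Cover the sphere by $Q$ *cells*

$$
\mathcal D_\zeta=\{\zeta+t\zeta^\perp:\ |t|\le\eta\},\qquad\|\zeta\|=1,
$$

where $\eta^{-2}\le Q\le C\eta^{-2}$. Set

$$
m=10kQ,\qquad N_0=mkQ,\qquad D=2N_0kQ,\qquad\theta=(2mk+1)2^{-k}.
$$

Then $N_0\le Ck^2\eta^{-4}$ and $D\le Ck^3\eta^{-6}$. If $\sigma_0$ is small enough, then $k\ge2$ and $\theta\le Ck^2\sigma^2\le\sigma\le1/2$.

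The proof has four parts. We **I)** choose an input direction, **II)** build a rational Krylov space that serves some of the cells, **III)** perturb the quotient pencil to serve the remaining cells, and **IV)** estimate the result.

**I)** Call a cell *tame* if $\nu_\eta(P(\zeta))\le m+N_0$, and let $\Omega$ be the union of the tame cells. Since $P$ is square, $\nu_\eta(P(\zeta)^*)=\nu_\eta(P(\zeta))$.

For each tame cell, apply Lemma II.2 to $P(\zeta)^*$ and $P(\zeta^\perp)^*$. Let $\mathcal Y_0$ be a non-zero subspace of dimension at most $D$ that contains all the resulting subspaces.

For $z\in\Omega$, let $y$ be a unit vector with $\|P(z)^*y\|=s_P(z)\|z\|$. If $s_P(z)\le\eta/4$, the lemma gives $\operatorname{dist}(y,\mathcal Y_0)<0.6$, and so $\|\Pi_{\mathcal Y_0}y\|^2\ge1/2$.

Let $a$ be a standard complex Gaussian vector in $\mathcal Y_0$. Away from the finitely many eigenvalues of $P$, define

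$$
x(z)=\frac{P(z)^{-1}a}{\|P(z)^{-1}a\|},\qquad h(z)=\frac{\|P(z)x(z)\|}{\|z\|}\le1.
$$

Since $|y^*a|\le s_P(z)\|z\|\,\|P(z)^{-1}a\|$, we have $h\le s_P\|a\|/|y^*a|$. On the event $\|a\|^2\le4D$, which has probability at least $3/4$, this gives

$$
h(z)^2\le H(z):=\min\big(1,\,4Ds_P(z)^2/|y^*a|^2\big).
$$

If $s_P(z)\le\eta/4$, then (1) gives $\mathbb EH(z)\le\varphi(8Ds_P(z)^2)$. The same bound is trivial if $s_P(z)>\eta/4$, because then $8Ds_P(z)^2\ge1$. By Jensen's and Markov's inequalities, we may fix $a\ne0$ such that

$$
\int_\Omega h^2\,d\omega\le2\varphi(8D\sigma^2)\le CkD\sigma^2.\tag{4}
$$

**II)** Let $U$ be any subspace spanned by vectors $x(z_j)$, and put $W=\mathbb Ca+AU+EU$. Choose a basis of $U$ among these vectors. Since $P(z_j)x(z_j)\in\mathbb Ca$, the space $W$ is spanned by $a$ and the corresponding vectors $P(z_j^\perp)x(z_j)$. Therefore

$$
\dim W\le\dim U+1.\tag{5}
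$$

Define the quotient pencil $P_U=\Pi_{W^\perp}P|_{U^\perp}$, and put $\tilde x(z)=\Pi_{U^\perp}x(z)$. Because $a\in W$ and $P(z)U\subset W$, we have the exact identity

$$
P_U(z)\tilde x(z)=0.\tag{6}
$$

Start with $U=\{0\}$ and all cells unmarked. As long as some unmarked cell satisfies $\nu_\eta(P_U(\zeta))\le m$, mark it and enlarge $U$ as follows.

By (6) and Lemma II.2, all $\tilde x(z)$ with $z\in\mathcal D_\zeta$ lie within $2^{-k}$ of a subspace $\mathcal K$ of dimension at most $mk$. Among the vectors $\Pi_{\mathcal K}\tilde x(z)$, $z\in\mathcal D_\zeta$, choose a basis $\Pi_{\mathcal K}\tilde x(z_j)$ of their span whose volume is at least half the supremum. By Cramer's rule, each $\Pi_{\mathcal K}\tilde x(z)$ has coefficients of modulus at most $2$ in this basis. Add the vectors $x(z_j)$ to $U$, and update $W$. Then

$$
\operatorname{dist}(x(z),U)\le(1+2mk)2^{-k}=\theta\qquad(z\in\mathcal D_\zeta),\tag{7}
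$$

and later enlargements preserve this bound.

Each cell is marked at most once, so the procedure stops with $\dim U\le N_0$. Intersecting subspaces with $U^\perp$ shows that

$$
\nu_\eta(P(\zeta))\le\nu_\eta(P_U(\zeta))+\dim U.
$$

Hence every marked cell is tame. From now on, $U$ and $W$ are the final subspaces. Every unmarked cell satisfies $\nu_\eta(P_U(\zeta))>m$.

**III)** Let $R_0,R_1$ be the two coefficients of $P_U$. For each unmarked cell, we choose $2k$ unit vectors $v\in U^\perp$ with $\|P_U(\zeta)v\|\le2\eta$. We choose them one at a time. Each new vector is required to be orthogonal to

$$
v'\quad\text{and}\quad R_i^*R_jv'\qquad(i,j\in\{0,1\}),
$$

for every earlier vector $v'$ of any cell. These are fewer than $10kQ=m$ linear conditions in a subspace of dimension greater than $m$, so the choice is possible. The chosen vectors are orthonormal, and the spaces $\operatorname{span}\{R_0v,R_1v\}$ are mutually orthogonal.

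Split the vectors of each cell into two chains of length $k$. For a chain $v_0,\dots,v_{k-1}$, put $u_i=P_U(\zeta^\perp)v_i$ and $u_{-1}=0$, and define

$$
\Delta(\zeta)v_i=-P_U(\zeta)v_i-2\eta u_{i-1},\qquad\Delta(\zeta^\perp)v_i=0.
$$

Let $\Delta$ vanish on the orthogonal complement of all chosen vectors. In particular, it vanishes on $U$, and its range lies in $W^\perp$.

As an operator on $\mathcal X\otimes\mathbb C^2$, $\Delta$ is supported on the orthonormal system $\{v_i\otimes\zeta\}$. It is the sum of two maps, each sending this system to mutually orthogonal vectors of norm at most $2\eta$. Hence $\|\Delta\|\le4\eta$.

For $z=\zeta+t\zeta^\perp$ we have

$$
(P_U+\Delta)(z)v_i=tu_i-2\eta u_{i-1}.\tag{8}
$$

Let $V$ be spanned by $U$ and all the $v_i$, and let $W'$ be spanned by $W$ and all the $u_i$. Then (5) and (8) give b), and $\dim V\le N_0+2kQ$ gives c). Point a) has just been proved. Finally, $V\ne\{0\}$: either some cell is unmarked, or (7) forces $U\neq\{0\}$.

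**IV)** Write $P'=(P+\Delta)|_V$. Suppose first that $z$ lies in a marked cell and is not an eigenvalue. Apply $P'(z)$ to $\Pi_Ux(z)$, on which $\Delta$ vanishes. By (7),

$$
s_{P'}(z)\le2(h(z)+\theta).
$$

Suppose next that $z=\zeta+t\zeta^\perp$ lies in an unmarked cell. For each of the two chains, put $f=\sum_{i<k}(t/2\eta)^iv_i$. Then $\|f\|\ge1$, and (8) telescopes to

$$
(P_U+\Delta)(z)f=t\,(t/2\eta)^{k-1}u_{k-1},
$$

which has norm at most $2^{-k}$. The two vectors $f$ are orthogonal, and so are their images. They therefore span a plane $\mathcal F\subset U^\perp$ on which $(P_U+\Delta)(z)$ has norm at most $2^{-k}$.

By (5), $\dim(U\oplus\mathcal F)>\dim W$. So some unit vector $u+f$, with $u\in U$ and $f\in\mathcal F$, satisfies $\Pi_WP'(z)(u+f)=0$. For this vector,

$$
P'(z)(u+f)=(P_U+\Delta)(z)f.
$$

Hence $s_{P'}(z)\le2^{-k}\le\theta$.

Combining the two cases with (4) gives

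$$
\beta_2(P')^2\le CkD\sigma^2+8\theta^2\le Ck^4\eta^{-6}\sigma^2,
$$

which is d). ∎

### Proof of Proposition III.2

Adding zero rows changes neither $\delta$ nor $\beta_2$, so let $P$ be of size $(N+1)\times N$. We **I)** find an approximate polynomial null vector, **II)** expand it in partial fractions with small residuals, and **III)** select a subset of the residues.

**I)** Let $G$ be an $(N+1)\times2$ standard complex Gaussian matrix. For unit $z$, let $Z(z)$ consist of the last two left singular vectors of $P(z)$, so that $\|Z^*P(z)\|=s_P(z)$. If $x$ is a unit vector with $P(z)x=G\alpha$, then $\|Z^*G\alpha\|\le s_P(z)$. Hence

$$
\|P(z)x\|^2\le\min\big(1,\ \|G\|^2s_P(z)^2/\xi\big),\qquad\xi=\sigma_{\min}(Z^*G)^2.
$$

The matrix $Z^*G$ is a $2\times2$ standard Gaussian matrix. If $\xi\le u$, then one of its columns has squared distance at most $2u$ from the span of the other. Thus $\Pr(\xi\le u)\le4u$. Also, $\|G\|^2\le16N$ with probability at least $3/4$.

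By (1) and the inequalities of Jensen and Markov, we may fix $G$ of rank two for which the above minimum has integral at most $2\varphi(64N\beta_2(P)^2)$ over the sphere.

For a homogeneous polynomial vector $x(z)$ of degree $N-1$, the condition $P(z)x(z)\in\operatorname{ran}G$ consists of $N^2-1$ linear equations in $N^2$ unknowns. Take a non-zero solution and divide out its common factors. This gives a nowhere vanishing $x(z)$ of degree $d<N$ such that

$$
h(z):=\frac{\|P(z)x(z)\|}{\|z\|\,\|x(z)\|}
\quad\text{satisfies}\quad
\varepsilon^2:=\int h^2\,d\omega\le C\varphi\big(N\beta_2(P)^2\big).
$$

It remains to show that $\delta(P)\le CN^{5/4}\sqrt\varepsilon$.

**II)** Let $b\in\mathbb C^N$ be a standard complex Gaussian vector, and define the following functions on the sphere:

$$
\mathbf X=\frac{x}{b^*x},\qquad F(z)=\frac{\|P(z)\mathbf X(z)\|}{\|z\|}.
$$

Almost surely, $b^*x$ has $d$ simple zeros $\mu_j$. Indeed, for $d\ge1$, the vector $x$ and its derivative are independent outside a finite set. A double zero there imposes two conditions on $b$, while its position has only one complex parameter. On the finite set, $b^*x\neq0$ almost surely.

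Let $\rho_j=\lim_{z\to\mu_j}\chi(z,\mu_j)F(z)$. Since a disc of radius $t$ has measure $t^2$,

$$
\sum_j\rho_j^2=\lim_{T\to\infty}T^2\,\omega\{F>T\}.
$$

For fixed $z$, we have $F(z)=h(z)/|\gamma|$ with $\gamma$ a standard complex Gaussian. Hence $\Pr(F(z)>T)\le h(z)^2/T^2$, and Fatou's lemma yields

$$
\mathbb E\sum_j\rho_j^2\le\varepsilon^2.\tag{9}
$$

Now make a Haar-random unitary change of the coordinates $z$, independent of $b$, and again write $A-\lambda E$ for the pencil. Almost surely, the zeros have finite non-zero coordinates $\lambda_j$, and

$$
\mathbf X(\lambda)=v_\infty+\sum_j\frac{v_j}{\lambda-\lambda_j}.
$$

Since $b^*\mathbf X\equiv1$, we have $b^*v_\infty=1$ and $b^*v_j=0$.

Put $r_j=(A-\lambda_jE)v_j$ and $l=\sum_jv_j$. Multiplying the expansion by $A-\lambda E$ and evaluating at $\lambda=0$ gives

$$
Av_\infty=El+g,\qquad g=A\mathbf X(0)+\sum_j\frac{r_j}{\lambda_j}.\tag{10}
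$$

Also, $\|Ev_\infty\|=F(\infty)$ and $\|A\mathbf X(0)\|=F(0)$. Define

$$
\Gamma=\sqrt{F(0)}+\sqrt{F(\infty)}+\sum_j\Big(\sqrt{\|r_j\|}+\sqrt{\|r_j\|/|\lambda_j|}\Big).
$$

Given $b$, each $q_j=(1+|\lambda_j|^2)^{-1}$ is uniform on $[0,1]$. Comparing the affine and chordal distances near $\lambda_j$ gives

$$
\|r_j\|=\rho_j\,q_j^{-3/2},\qquad \|r_j\|/|\lambda_j|=\rho_j\,q_j^{-1}(1-q_j)^{-1/2}.
$$

The square roots of both factors involving $q_j$ are integrable. The points $0$ and $\infty$ are uniformly distributed, and $\mathbb E|\gamma|^{-1/2}<\infty$. Hence Hölder's inequality and (9) give

$$
\mathbb E\,\Gamma\le C\sqrt\varepsilon+C\,\mathbb E\sum_j\sqrt{\rho_j}\le CN^{3/4}\sqrt\varepsilon.
$$

Moreover, $\Pr(\|b\|^2>8N)\le1/8$. Since $\|v_\infty\|$ is distributed as $1/|\gamma|$, we also have $\Pr(\|v_\infty\|>3)\le1/9$. We may therefore fix all choices so that

$$
\Gamma\le CN^{3/4}\sqrt\varepsilon,\qquad\|b\|\le\sqrt{8N},\qquad\|v_\infty\|\le3.
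$$

If $\Gamma\ge1$, the claim follows from $\delta(P)\le1$. Otherwise, $\|Ev_\infty\|+\|g\|\le\Gamma^2\le\Gamma$.

**III)** Fix $\Gamma'>\Gamma$, and choose $t_j>\sqrt{\|r_j\|}$ with $\sum_jt_j\le\Gamma'$. Apply Lemma II.1 to the $v_j$, and set

$$
V=V_I+\mathbb Cv_\infty,\qquad W=EV_I.
$$

Since $b^*$ vanishes on $V_I$ but not at $v_\infty$, we have $\dim V=|I|+1>\dim W$.

For $u\in V_I$, we have $\Pi_{W^\perp}Eu=0$. The relation $Av_j=\lambda_jEv_j+r_j$ and point a) of the lemma give

$$
\|\Pi_{W^\perp}Au\|\le\|u\|\sum_j\|r_j\|/t_j\le\Gamma'\|u\|.
$$

Point b) gives $\operatorname{dist}(l,V_I)\le\Gamma'$. By (10), it follows that $\|\Pi_{W^\perp}Av_\infty\|\le2\Gamma'$. We also have $\|Ev_\infty\|\le\Gamma'$.

A unit vector of $V$ has the form $v=\alpha v_\infty+u$ with $u\in V_I$. Here $|\alpha|=|b^*v|\le\|b\|$ and $\|u\|\le1+3\|b\|$. Consequently,

$$
\|\Pi_{W^\perp}P|_V\|\le C\sqrt N\,\Gamma'.
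$$

Using (2) and letting $\Gamma'\downarrow\Gamma$ gives $\delta(P)\le CN^{5/4}\sqrt\varepsilon$. ∎

### Proof of Theorem III.2

The lower bound is (3). Normalise $\|P\|=1$. It suffices to show that $\delta(P)\le C\tau^{1/18}$ whenever $0<\tau\le1/2$ and $\beta(P)<\tau^4$.

Choose a $\tau$-net of at most $C\tau^{-2}$ unit vectors $z_j$, and unit vectors $x_j$ with $\|P(z_j)x_j\|\le\tau^4$. Apply Lemma II.1 to the $x_j$ with all thresholds equal to $\tau$. Put

$$
V=V_I,\qquad W=\operatorname{span}\{P(z_j^\perp)x_j:\ j\in I\}.
$$

Then $V\ne\{0\}$ and $\dim W\le\dim V$.

For unit $z$ and $j\in I$, expanding $z$ in the basis $z_j,z_j^\perp$ shows that $\|\Pi_{W^\perp}P(z)x_j\|\le\tau^4$. Point a) of the lemma therefore gives

$$
\|\Pi_{W^\perp}P|_V\|\le C\tau^{-2}\cdot\tau^{-1}\cdot\tau^4=C\tau.
$$

If $\dim W<\dim V$, we conclude by (2).

Otherwise, $R=\Pi_WP|_V$ is a square matrix pencil with $\|R\|\le1$. By point b) of the lemma, $s_R(z_j)\le2(\tau^4+\tau)$ at every point of the net. Hence $\beta(R)\le C\tau$ by (3), and Theorem III.1 yields

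$$
\delta(P)\le C\tau+\delta(R)\le C\tau^{1/18}.\qquad∎
$$
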